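# Critical Rates in the Hypothesis Testing Problem with Several Helpers

Claude

*Autonomous unpublished manuscript*

> Each of $m\ge2$ helpers observes one component of a memoryless source with finite alphabets and sends one rate-limited message to a statistician. The statistician tests a strictly positive distribution $P$, with vanishing error probability of the first kind. For every $E>0$ we find the region of rates at which a single test attains the exponent $\min\{D(P\|Q),E\}$ against every memoryless alternative $Q$. The region has one inequality for each proper subset of the helpers and none for the whole set. No algebraic structure of the source is needed: the helpers send short blocks and omit their order. For one fixed alternative we find the rates needed for the full exponent in several cases, including all pairs of strictly positive distributions of two binary components.

## § 1. Introduction and main results

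**1. Statement of the problem.** Let $X=(X_1,\dots,X_m)$, $m\ge2$, take values in a finite set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$, where $|\mathcal X_i|\ge2$. The data $X^n$ are $n$ independent copies of $X$. The hypotheses are $H_0:X\sim P$ and $H_1:X\sim Q$. Throughout, $P$ is *positive*, that is, $P(x)>0$ for all $x$.

Helper $i$ sees only $X_i^n$ and sends a message $M_i=f_i(X_i^n)$ taking at most $N_i$ values. The helpers do not communicate with each other. The statistician decides on the basis of $M=(M_1,\dots,M_m)$. Data seen by the statistician directly are covered by a helper with an unrestricted message.

Burnashev [1] asked how small the rate of a single helper can be if the test is to be as good as one based on the complete data. We consider this question when all the data are compressed.

Logarithms are binary, and $h$ is the binary entropy. Entropies are computed under $P$. We write $[m]=\{1,\dots,m\}$, $X_A=(X_i)_{i\in A}$, $H=H(X)$ and $R(A)=\sum_{i\in A}R_i$. Marginals of $P$ are denoted $P_i$ and $P_A$. A *cut* is a set $S$ with $\emptyset\ne S\subsetneq[m]$.

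**2. Error exponents and critical regions.** A *scheme of rates* $R=(R_1,\dots,R_m)$ is a sequence of encoders and decision rules such that $\limsup n^{-1}\log N_i\le R_i$ and the error probability of the first kind $\alpha_n$ tends to zero. If $\beta_n(Q)$ is its probability of accepting $H_0$ under $Q$, put
$$
e(Q)=\liminf_{n\to\infty}\frac1n\log\frac1{\beta_n(Q)} .
$$
By Stein's lemma, $e(Q)\le D(P\|Q)$. With complete data, Hoeffding's test [3] attains this value for all $Q$ at once. Accordingly, we introduce two regions.

The *critical region* $\mathcal R_{\rm crit}(P,Q)$ is the closure of the set of rates of schemes with $e(Q)=D(P\|Q)$.

The *universal critical region* $\mathcal R_{\rm univ}(P,E)$ is the closure of the set of rates of schemes with
$$
e(Q)\ge\min\{D(P\|Q),E\}\qquad\text{for all }Q. \tag{1}
$$
Such a scheme loses nothing against alternatives with $D(P\|Q)\le E$, and it guarantees the exponent $E$ against the others.

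**3. Known results.** Consider one helper and a binary symmetric channel with crossover probability $p_0$ or $p_1$, both in $(0,1/2]$. Burnashev, Amari and Han [2] showed that the rate $h(p_0)$ suffices if $p_1<p_0$, and that $h(p_0)+D(p_0\|p_1)$ suffices if $p_0<p_1$. In [1] the first rate was shown to be necessary for $p_1$ below a threshold depending on $p_0$.

The general problem goes back to Ahlswede and Csiszár [4] and Han [5]; see the survey [6]. When the statistician sees $X_2^n$, the rate $H(X_1|X_2)+D(P\|Q)$ suffices, by the binning scheme of Shimokawa, Han and Amari [7]. That scheme was improved by Watanabe [8] and by Kochman and Wang [9]. Wen and Gohari [10] proved that the rate $H(X_1|X_2)$ is necessary for nondegenerate pairs; see also [11].

With several helpers, reproducing the data requires $R([m])\ge H$. Haim and Kochman [12] went below this total for the doubly symmetric binary source, using the linear codes of Körner and Marton [13]. A related result for estimation is given in [14]. The linear method relies on the additive structure of the source.

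**4. Main results.** For $E\ge0$, let $\mathcal O(E)$ be the set of rates such that
$$
R(S)\ge\min\Big\{H(X_S|X_{S^c})+E,\ \sum_{i\in S}H(X_i)\Big\}\qquad\text{for every cut }S. \tag{2}
$$

**Theorem 1.** *Let $P$ be positive and $0<E<\infty$. Then*
$$
\mathcal R_{\rm univ}(P,E)=\mathcal O(E). \tag{3}
$$
*Suppose in addition that, for every cut $S$, the conditional distributions of $X_{S^c}$ given different values of $X_S$ are different. Suppose also that either $m=2$, or $E\le I(X_S;X_{S^c})$ for all cuts. Then*
$$
\bigcap_{Q:\ D(P\|Q)\le E}\mathcal R_{\rm crit}(P,Q)=\mathcal O(E). \tag{4}
$$

In (4) the encoders and the test may be designed separately for each alternative. Under the stated conditions this does not enlarge the region.

*Remark 1.* The set $\mathcal O(0)$ is the Slepian–Wolf region without its sum-rate inequality. This is the region of communication for omniscience of Csiszár and Narayan [15]. Its least total rate equals $H$ minus the secret-key capacity of the source. Thus, as $E\to0$, testing is cheaper than reproducing the data by exactly the secret-key capacity.

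For a fixed positive alternative we need three definitions.

- The pair $(P,Q)$ is *$S$-separating* if there are no $x_S\ne x_S'$ for which $(P/Q)(x_S,\cdot)$ and $(P/Q)(x'_S,\cdot)$ are proportional functions of $x_{S^c}$. It is *separating* if this holds for every cut. This is the nondegeneracy condition of [8, 10].
- We write $Q\simeq G$ if $Q(x)=G(x)\prod_i a_i(x_i)$ with positive functions $a_i$.
- $Q^*$ is the minimizer of $D(V\|Q)$ over distributions $V$ with $V_i=P_i$ for all $i$.

By Csiszár's projection theorem [16], $Q^*\simeq Q$, and every $V$ with these marginals satisfies
$$
D(V\|Q)=D(V\|Q^*)+D(Q^*\|Q). \tag{5}
$$

**Theorem 2.** *Let $P,Q$ be positive and separating. Then*
$$
\mathcal O\big(D(P\|Q^*)\big)\subseteq\mathcal R_{\rm crit}(P,Q)\subseteq\mathcal O(0). \tag{6}
$$
*Moreover, $\mathcal R_{\rm crit}(P,Q)$ equals*

*(a) $\mathcal O(0)$, if $Q\simeq P^\lambda$ with $\lambda>1$;*

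*(b) $\{R:\ R_i\ge H(X_i)\text{ for all }i\}$, if $Q\simeq P^\lambda$ with $\lambda\le0$;*

*(c) $\mathcal O(D(P\|Q^*))$, if $m=2$ and $Q^*=\kappa P+(1-\kappa)P_1\times P_2$ with $0\le\kappa<1$.*

Here $P^\lambda$ is the pointwise power. Case (a) is the test of a Gibbs distribution against a lower temperature, with an arbitrary change of the external fields.

For two binary components, put
$$
\omega(P)=\log\frac{P(0,0)P(1,1)}{P(0,1)P(1,0)} .
$$
After renaming symbols we may assume $\omega(P)\ge0$.

**Theorem 3.** *Let $P,Q$ be positive distributions on $\{0,1\}^2$, with $\omega(P)\ge0$. If $\omega(Q)=\omega(P)$, zero rates belong to $\mathcal R_{\rm crit}(P,Q)$. Otherwise $\mathcal R_{\rm crit}(P,Q)$ is the quadrant*
$$
R_1\ge H(X_1|X_2)+\Delta^*,\qquad R_2\ge H(X_2|X_1)+\Delta^*,
$$
*where*
$$
\Delta^*=\begin{cases}0,&\omega(Q)>\omega(P),\\ D(P\|Q^*),&0<\omega(Q)<\omega(P),\\ I(X_1;X_2),&\omega(Q)\le0.\end{cases}
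$$

For example, let $P(0,0)=0.8$, $P(1,1)=0.1$ and $P(0,1)=P(1,0)=0.05$, and let $\omega(Q)>\omega(P)$. Each helper then needs $0.412$ bits per letter. At equal rates, the Körner–Marton code uses $0.469$ bits and the Slepian–Wolf code uses $0.511$.

The idea of the construction is easiest to see for two helpers. They cut their sequences into $k\approx2^{\ell r}$ blocks of length $\ell$ and send the blocks unordered. Each helper saves $\log k!\approx nr$ bits. If $r<I(X_1;X_2)$, most blocks can be paired again, and the common order that is lost says nothing about the hypotheses. Thus the mutual information is saved twice.

Several ingredients are known in other settings. The saving from omitting an order is studied in [17], and the pairing of correlated blocks is the database alignment problem [18, 19]. Random subsets at omniscience rates were used in [20] to isolate jointly typical tuples. Our task is to control the exponentially small error of the second kind, for all alternatives at once.

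In § 2 we construct the scheme (Proposition 1). In § 3 we study the divergence lost by compression. Theorem 1 is proved in § 4, and Theorems 2 and 3 in § 5. In § 6 the construction is applied at smaller rates.

## § 2. Lower bound for the exponent: unordered blocks

**Proposition 1.** *Let $P$ be positive, $0\le\Delta<\infty$, and $F=\{i:R_i>H(X_i)\}$. Suppose that*
$$
R(S)\ge H(X_S|X_{S^c})+\Delta\qquad\text{for every cut }S\text{ disjoint from }F. \tag{7}
$$
*Then there is a scheme of rates $R$ such that, for every $Q$,*
$$
e(Q)\ge\min\Big\{D(P\|Q),\ \Delta+\min_{V\in\mathcal V}D(V\|Q)\Big\}, \tag{8}
$$
*where $\mathcal V=\{V:\ V_i=P_i\text{ for all }i,\ H(V)\ge H+\Delta\}$ and $\min\emptyset=\infty$.*

The right-hand side of (8) has the form of the one-helper binning exponents of [7, 9]. The point is that (7) contains no condition for $S=[m]$.

**1. Encoders.** If $F\neq\emptyset$, put $r=0$. Otherwise put $r=\max\{0,\,H+\Delta-R([m])\}$. When $r>0$, condition (7) for $S=A^c$ gives
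$$
H(X_A)\ge R(A)+r\qquad\text{for every cut }A. \tag{9}
$$
In particular, $r\le H$ in all cases.

Let $\ell$ be the least integer with $\ell2^{\ell r}\ge n$, and let $k=\lfloor n/\ell\rfloor$. Then
$$
\ell\to\infty,\qquad k\le2^{\ell r},\qquad \log k=\ell r-O(1),\qquad k\ell=n-o(n).
$$
If $r=0$, then $\ell=n$ and $k=1$. Cut the data into blocks $x^1,\dots,x^k\in\mathcal X^\ell$ and discard the remainder. Helper $i$ sees the components $x_i^1,\dots,x_i^k$.

Let $T\subset\mathcal X^\ell$ consist of the blocks whose type is within $L_1$-distance $\ell^{-1/3}$ of $P$. Define $T_i\subset\mathcal X_i^\ell$ in the same way from $P_i$. Then $z\in T$ implies $z_i\in T_i$, and $P^\ell(T)\to1$. Also, uniformly in $z$ and $A\subseteq[m]$,
$$
|T|\le2^{\ell H+o(\ell)},\qquad P^\ell\{x\in T:\ x_A=z_A\}\le2^{-\ell H(X_A)+o(\ell)}. \tag{10}
$$

Define labels $\varphi_i$ on $\mathcal X_i^\ell$ as follows.

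- Outside $T_i$, put $\varphi_i=0$.
- For $i\in F$, give the elements of $T_i$ distinct nonzero labels.
- For $i\notin F$, label the elements of $T_i$ uniformly at random from $\{1,\dots,K_i\}$, where $K_i=\lceil2^{\ell(R_i+r)}\rceil\ge k$. All these choices are independent.

The message $M_i$ is the *multiset* of labels $\varphi_i(x_i^1),\dots,\varphi_i(x_i^k)$. For $i\notin F$ the number of messages is at most
$$
\binom{K_i+k}{k}\le\Big(\frac{2eK_i}{k}\Big)^k\le2^{nR_i+o(n)}.
$$
For $i\in F$ we have $k=1$, and there are at most $|T_i|+1\le2^{nH(X_i)+o(n)}$ messages. Hence the rate constraints hold.

**2. Blocks compatible with the messages.** Put $L_i=\{\varphi_i(x_i^j):\ x^j\in T\}$, and for $j=1,\dots,k$ let
$$
Z_j=\{z\in\mathcal X^\ell:\ \varphi_1(z_1)=\varphi_1(x_1^j),\ \ \varphi_i(z_i)\in L_i\ \text{ for } i\ge2\}.
$$
If $x^j\in T$ and $z\in Z_j$, all labels of $z$ are nonzero, so $z_i\in T_i$ for all $i$.

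**Lemma 1.** *Under $H_0$ and with random labels, uniformly in $z$ and $j$,*
$$
\Pr\{x^j\in T,\ z\in Z_j,\ z\ne x^j\}\le2^{-\ell(H+\Delta)+o(\ell)}. \tag{11}
$$

*Proof.* The event implies that there are indices $j_1=j,j_2,\dots,j_m$ with $x^{j_i}\in T$ and $\varphi_i(x_i^{j_i})=\varphi_i(z_i)$ for all $i$. Grouping helpers with equal indices gives a partition $B_0,\dots,B_t$ of $[m]$, with $1\in B_0$. Each partition arises from at most $k^t\le2^{\ell rt}$ choices of indices.

Let $A=\{i:x_i^{j_i}=z_i\}$. Then $F\subseteq A$. Fix the indices and $A$. Different blocks are independent. Given the data, the label coincidences for $i\notin A$ are independent and have probabilities $1/K_i$. By (10), the probability of this configuration is at most
$$
2^{-\ell(c_0+\dots+c_t)+o(\ell)},\qquad c_a=H(X_{A\cap B_a})+R(B_a\setminus A)+r|B_a\setminus A|.
$$

Let $t=0$. Then $A\ne[m]$, since $z\ne x^j$. If $A\ne\emptyset$, condition (7) for $S=A^c$ gives $c_0\ge H+\Delta$. If $A=\emptyset$, then $F=\emptyset$ and $c_0\ge R([m])+r\ge H+\Delta$.

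Let $t\ge1$. Then $k\ge2$, so $r>0$, and each $B_a$ is a cut. We have $c_a\ge R(B_a)+r$. Indeed, this follows from (9) if $A\cap B_a\ne\emptyset$, and from $|B_a|\ge1$ otherwise. Therefore
$$
c_0+\dots+c_t-rt\ge R([m])+r=H+\Delta .
$$

The number of partitions and sets $A$ depends only on $m$. Summation gives (11). $\square$

Call an index $j$ *good* if $x^j\in T$ and, for every type $V$, the set $Z_j\setminus\{x^j\}$ contains at most
$$
2^{\ell(H(V)-H-\Delta+\varepsilon_\ell)} \tag{12}
$$
blocks of type $V$. Here $\varepsilon_\ell\to0$ is chosen so that $\ell\varepsilon_\ell$ exceeds the term $o(\ell)$ in (11) by $\sqrt\ell$.

There are at most $2^{\ell H(V)}$ blocks of type $V$. By Lemma 1 and Markov's inequality, the probability that a given index is not good is at most
$$
\delta^2:=1-P^\ell(T)+(\ell+1)^{|\mathcal X|}2^{-\sqrt\ell}\to0 .
$$
Call the array $(x^1,\dots,x^k)$ *regular* if at most $\delta k$ indices are not good. By Markov's inequality again, it is regular with probability at least $1-\delta$. Fix labels for which this remains true.

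**3. The test and proof of Proposition 1.** The statistician accepts $H_0$ if and only if the received messages are produced by some regular array. This rule does not depend on $Q$, and $\alpha_n\le\delta\to0$.

We first count the accepted values of $M$. They depend only on the multiset of blocks, and at most $\delta k$ blocks of a regular array lie outside $T$. By (10) and $r\le H$, their number is at most
$$
\binom{|T|+k}{k}|\mathcal X|^{\delta n}\le\frac{(|T|+k)^k}{k!}|\mathcal X|^{\delta n}\le\frac{2^{nH+o(n)}}{k!}. \tag{13}
$$

Now fix $Q$ and a finite number $\theta$ smaller than the right-hand side of (8). Let $w$ be the largest value of $Q^\ell(Z_j)$ over all regular arrays and their good indices.

A block of type $V$ has $Q^\ell$-probability $2^{-\ell(H(V)+D(V\|Q))}$. By (12), the blocks of type $V$ in $Z_j\setminus\{x^j\}$ have total probability at most
$$
2^{-\ell(H+\Delta+D(V\|Q)-\varepsilon_\ell)}.
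$$
Such blocks exist only if $H(V)\ge H+\Delta-\varepsilon_\ell$ and each $V_i$ is within $\ell^{-1/3}$ of $P_i$. The remaining block $x^j$ has type within $\ell^{-1/3}$ of $P$. The number of types is polynomial in $\ell$. Hence compactness and lower semicontinuity of divergence give, for large $n$,
$$
w\le2^{-\ell(H+\theta)}. \tag{14}
$$

Fix a regular array $x$, and let an array $y$ produce the same messages. There is a permutation $\sigma$ of the indices such that $\varphi_1(y_1^{\sigma(j)})=\varphi_1(x_1^j)$ for all $j$. For each $i\ge2$ the label multisets of $x$ and $y$ coincide, so at most $\delta k$ blocks of $y$ have their $i$th label outside $L_i$. Consequently, for all but at most $m\delta k$ indices $j$, the index is good and $y^{\sigma(j)}\in Z_j$.

Under $Q$ the blocks of $y$ are independent. Summing over $\sigma$ and over the exceptional sets of indices, we get
$$
Q^n\{M=M(x)\}\le k!\,2^k\,w^{(1-m\delta)k}. \tag{15}
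$$
Multiply (13) by (15). The factorials cancel, and (14) gives $\beta_n(Q)\le2^{-n\theta+o(n)}$. This proves Proposition 1. $\square$

**Corollary.** *If $R\in\mathcal O(\Delta)$ and $\varepsilon>0$, then (8) is attained at the rates $R_i'=R_i+\varepsilon$.*

*Proof.* Let $S$ be a cut with $R_i'\le H(X_i)$ for all $i\in S$. Then $R(S)<\sum_{i\in S}H(X_i)$, so (2) implies (7). $\square$

## § 3. General formula for the loss of divergence

In this section $Q$ is positive. For a function $W$ of the data, let $P_W$ and $Q_W$ be its distributions under the two hypotheses. Define the *loss*
$$
\Lambda_Q(W)=nD(P\|Q)-D(P_W\|Q_W)=\mathbf E_P\log\frac{P^n(X^n|W)}{Q^n(X^n|W)} . \tag{16}
$$
It is nonnegative and does not increase when $W$ is refined. For any scheme, data processing gives
$$
D(P_M\|Q_M)\ge(1-\alpha_n)\log\frac1{\beta_n(Q)}-1\ge n\,e(Q)-o(n). \tag{17}
$$
Call the encoders *sufficient for $Q$* if $\Lambda_Q(M)=o(n)$. By (17), this holds whenever $e(Q)=D(P\|Q)$.

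Fix a cut $S$, and write $\xi=X_S$, $\eta=X_{S^c}$ and $M_S=(M_i)_{i\in S}$. The pair $(M_S,\eta^n)$ refines $M$.

The next lemma is a form of Theorem 6 of Wen and Gohari [10], and the proof follows their idea. We need the conclusion for a conditional entropy rather than for the rate.

**Lemma 2.** *If $(P,Q)$ is $S$-separating and the encoders are sufficient for $Q$, then*
$$
H(M_S|\eta^n)=nH(\xi|\eta)-o(n). \tag{18}
$$

*Proof.* Put $U_t=(M_S,\ \xi_1,\dots,\xi_{t-1},\ (\eta_s)_{s\ne t})$. Under both hypotheses, $\eta_t$ is independent of $U_t$ given $\xi_t$.

For distributions $\pi,\nu$ of $\xi$, define the posterior distributions $\pi_y(x)\propto\pi(x)P(y|x)$ and $\nu_y(x)\propto\nu(x)Q(y|x)$. Put
$$
\Psi(\pi,\nu)=\sum_{x,y}\pi(x)P(y|x)\,D(\pi_y\|\nu_y).
$$
The chain rule in (16) gives
$$
\sum_{t=1}^n\mathbf E_P\,\Psi\big(P_{\xi_t|U_t},Q_{\xi_t|U_t}\big)=\Lambda_Q(M_S,\eta^n)=o(n). \tag{19}
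$$

Suppose that $\Psi(\pi,\nu)=0$. Then $\pi_y=\nu_y$ for every $y$. If $\pi$ gave positive mass to two points $x,x'$, the ratio
$$
\frac{P(y|x)\,Q(y|x')}{P(y|x')\,Q(y|x)}
$$
would not depend on $y$. This contradicts separation, so $H(\pi)=0$.

The function $\Psi$ is lower semicontinuous. Hence it is bounded away from zero on the compact set where $H(\pi)\ge\varepsilon$. For each $\varepsilon>0$ there is therefore a constant $C$ such that $H(\pi)\le\varepsilon+C\,\Psi(\pi,\nu)$ for all $\pi,\nu$. By (19),
$$
H(\xi^n|M_S,\eta^n)=\sum_tH(\xi_t|U_t,\eta_t)\le\sum_tH(\xi_t|U_t)\le n\varepsilon+o(n).
$$
Since $\varepsilon$ is arbitrary and $M_S$ is a function of $\xi^n$, this is (18). $\square$

**Lemma 3.** *Let $Q=\kappa P+(1-\kappa)P_S\times P_{S^c}$ with $0\le\kappa<1$, and let $(P,Q)$ be $S$-separating. If encoders of rates $R$ are sufficient for $Q$, then*
$$
R(S)\ge H(X_S|X_{S^c})+D(P\|Q).
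$$

*Proof.* Consider the Markov operator $\mathsf K_\kappa$ on functions of $\eta^n$ which, independently in each coordinate, keeps the letter with probability $\kappa$ and otherwise redraws it from $P_\eta$. It is self-adjoint in $L^2(P_\eta^n)$. Also $\mathsf K_\kappa=\mathsf K^2$, where $\mathsf K=\mathsf K_{\sqrt\kappa}$.

For a value $u$ of $M_S$, put $g_u(y)=P(u|y)/P(u)$, where $y$ is a value of $\eta^n$. This function is positive and has mean one. The marginal distribution of $\eta^n$ is the same under both hypotheses, and $Q(u|y)/P(u)=\mathsf K^2g_u(y)$. Therefore
$$
I(M_S;\eta^n)-D(P_{M_S\eta^n}\|Q_{M_S\eta^n})=\sum_uP(u)\,\langle g_u,\log\mathsf K^2g_u\rangle .
$$
Jensen's inequality and self-adjointness give
$$
\langle g_u,\log\mathsf K^2g_u\rangle\ge\langle g_u,\mathsf K\log\mathsf Kg_u\rangle=\langle\mathsf Kg_u,\log\mathsf Kg_u\rangle\ge0 .
$$
By sufficiency, $I(M_S;\eta^n)\ge nD(P\|Q)-o(n)$. Add (18) and use $H(M_S)\le nR(S)+o(n)$. $\square$

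## § 4. The universal critical region: proof of Theorem 1

The right-hand side of (8) is at least $\min\{D(P\|Q),\Delta\}$. Hence the Corollary gives $\mathcal O(E)\subseteq\mathcal R_{\rm univ}(P,E)$.

Conversely, take a scheme of rates $R$ satisfying (1). We first choose a separating alternative close to $P$. Consider $Q\propto P\,2^{\varepsilon\phi}$, where $\phi$ is a real function on $\mathcal X$ and $\varepsilon>0$. The functions $\phi$ for which separation fails form a finite union of proper linear subspaces, because all alphabets have at least two letters. Take $\phi$ outside this union, and take $\varepsilon$ so small that $D(P\|Q)\le E$. The encoders are sufficient for this $Q$, so (18) holds for every cut.

For a cut $S$, now use the alternative $Q^S=\big(\prod_{i\in S}P_i\big)\times P_{S^c}$. It satisfies
$$
D(P\|Q^S)=\sum_{i\in S}H(X_i)-H(X_S|X_{S^c}).
$$
By (1), (17), data processing and (18),
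$$
\begin{aligned}
n\min\{D(P\|Q^S),E\}-o(n)&\le D(P_{M_S\eta^n}\|Q^S_{M_S\eta^n})\\
&=\sum_{i\in S}H(M_i)-H(M_S|\eta^n)\\
&\le nR(S)-nH(X_S|X_{S^c})+o(n).
\end{aligned} \tag{20}
$$
This is (2). Since $\mathcal O(E)$ is closed, (3) follows.

In (4), the inclusion $\supseteq$ follows from (3). For the other inclusion, fix a cut $S$ and consider the mixture $Q$ of Lemma 3. As $\kappa$ goes from $0$ to $1$, the divergence $D(P\|Q)$ goes continuously from $I(\xi;\eta)>0$ to $0$. Choose $\kappa<1$ such that $D(P\|Q)=\min\{E,I(\xi;\eta)\}$.

This pair is $S$-separating. Indeed,
$$
(Q/P)(x,y)=\kappa+(1-\kappa)\frac{P(y)}{P(y|x)}.
$$
Suppose that $(Q/P)(x,\cdot)=c\,(Q/P)(x',\cdot)$, where we may take $c\ge1$. Then $P(y|x)\le P(y|x')$ for all $y$. The two distributions are therefore equal, and $x=x'$ by assumption.

By Lemma 3, every $R\in\mathcal R_{\rm crit}(P,Q)$ satisfies
$$
R(S)\ge H(X_S|X_{S^c})+\min\{E,I(X_S;X_{S^c})\}.
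$$
This implies (2) when $|S|=1$ or $E\le I(X_S;X_{S^c})$. Thus (4) holds. $\square$

*Remark 2.* Suppose that a scheme satisfying (1) also reproduces the data under $H_0$, so that $H(M)=nH-o(n)$. Then (20) applies to $S=[m]$ as well, and gives
$$
R([m])\ge\min\Big\{H+E,\ \sum_iH(X_i)\Big\}.
$$
For $m=2$ and $E<I(X_1;X_2)$, this exceeds the least total rate in Theorem 1 by $I(X_1;X_2)-E$. In this case every scheme that first decodes the data is strictly suboptimal.

## § 5. A fixed alternative: proofs of Theorems 2 and 3

**1. Proof of Theorem 2.** Lemma 2 gives the right inclusion in (6). For the left inclusion, take $\Delta=D(P\|Q^*)$. By (5), every $V\in\mathcal V$ satisfies
$$
\Delta+D(V\|Q)\ge D(P\|Q^*)+D(Q^*\|Q)=D(P\|Q),
$$
and the Corollary applies.

*Case (a).* Take $\Delta=0$. Every $V\in\mathcal V$ has the same one-component marginals as $P$, and $H(V)\ge H$. Therefore
$$
D(V\|Q)-D(P\|Q)=(\lambda-1)\big(H(V)-H\big)+\lambda D(V\|P)\ge0 .
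$$
By the Corollary, $\mathcal O(0)\subseteq\mathcal R_{\rm crit}(P,Q)$.

For the converse parts of (b) and (c), take encoders sufficient for $Q$, and append the type of $X_i^n$ to each message $M_i$. This preserves the rates and sufficiency. If $Q'\simeq Q$, the ratio $Q'^n/Q^n$ is now a function of $M$. By (16),
$$
\Lambda_{Q'}(M)=\Lambda_Q(M). \tag{21}
$$

*Case (b).* For an alternative $Q'\simeq P^s$, formula (16) gives the loss
$$
\Lambda(s)=(s-1)H(X^n|M)+\mathbf E_P\log\sum_xP^n(x|M)^s,
$$
where the sum is over the data compatible with $M$. This function is convex and nonnegative, and $\Lambda(1)=0$. Since $\lambda\le0$, it follows that $\Lambda(0)\le\Lambda(\lambda)=o(n)$.

Thus the encoders are sufficient for $Q^0=\prod_iP_i$. For $S=\{i\}$ we obtain
$$
nI(X_i;\eta)-I(M_i;\eta^n)=\Lambda_{Q^0}(M_i,\eta^n)=o(n).
$$
Relation (18) holds because the original pair $(P,Q)$ is separating. Together they give $H(M_i)=nH(X_i)-o(n)$, so $R_i\ge H(X_i)$.

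Conversely, if $R_i>H(X_i)$ for all $i$, condition (7) is empty. Proposition 1 then applies with $\Delta=D(P\|Q)$.

*Case (c).* By (21), the encoders are sufficient for $Q^*$. The relation $\simeq$ preserves separation. Lemma 3, applied to $Q^*$ and to both cuts, shows that the left inclusion in (6) is an equality. $\square$

**2. Proof of Theorem 3.** For positive functions on $\{0,1\}^2$, the relation $Q\simeq G$ is equivalent to $\omega(Q)=\omega(G)$. The positive distributions with marginals $P_1,P_2$ form an interval, on which $\omega$ is strictly monotone.

If $\omega(Q)=\omega(P)$, it follows that $Q^*=P$. Let the helpers send their types, and accept $H_0$ when these are within $n^{-1/3}$ of $P_1$ and $P_2$. The rates are zero, and the method of types gives the exponent $D(Q^*\|Q)=D(P\|Q)$.

If $\omega(Q)\ne\omega(P)$, the pair is separating. When $\omega(P)=0$, the components are independent under $P$, and the two bounds in (6) coincide with the stated quadrant.

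When $\omega(P)>0$, we have $Q\simeq P^\lambda$ with $\lambda=\omega(Q)/\omega(P)$. Cases (a) and (b) of Theorem 2 cover $\lambda>1$ and $\lambda\le0$. For $0<\lambda<1$, the distribution $Q^*$ lies between $P_1\times P_2$ and $P$, so case (c) applies. By convexity $D(P\|Q^*)\le I(X_1;X_2)$, and (2) takes the stated form. $\square$

*Remark 3.* A minimax scheme in the sense of [1] is also a scheme for a uniform input with $R_2=1$. Hence Theorem 3 shows that both sufficient rates of [2], quoted in § 1, are necessary for all $p_0\ne p_1$ in $(0,1/2]$.

## § 6. Rates outside the critical region

Proposition 1 can also be applied after quantization. Let $m=2$, and let $Q$ be positive. Let finite variables $U_1,U_2$ be obtained from $X_1,X_2$ through independent channels $P_{U_1|X_1}$ and $P_{U_2|X_2}$. Put
$$
E_{\rm H}(Q)=\min_V D\big(V\,\|\,Q\,P_{U_1|X_1}P_{U_2|X_2}\big).
$$
The minimum is over distributions $V$ whose $(U_1,X_1)$-, $(U_2,X_2)$- and $(U_1,U_2)$-marginals are the same as under $H_0$.

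Han's theorem [5, 6] states that his quantization scheme attains $e(Q)\ge E_{\rm H}(Q)$ at any rates $R_i>I(U_i;X_i)$. That scheme is built from $P$ and the two channels only. Denote by $e^*(R,Q)$ the supremum of $e(Q)$ over schemes of rates $R$.

**Proposition 2.** *For positive $P,Q$ and any such $U_1,U_2$,*
$$
e^*(R,Q)\ge\min\big\{E_{\rm H}(Q),\ R_1-I(U_1;X_1|U_2),\ R_2-I(U_2;X_2|U_1)\big\}. \tag{22}
$$

*Proof.* Assume that the right-hand side is positive. Let $W=(W_1,W_2)$ be Han's messages for block length $N$ and rates $I(U_i;X_i)+\varepsilon$. By data processing, $E_{\rm H}(P_1\times P_2)\ge I(U_1;U_2)$. Applying (17) to $Q$ and to $P_1\times P_2$, we get for large $N$
$$
D(P_W\|Q_W)\ge N(E_{\rm H}(Q)-\varepsilon),\qquad I(W_1;W_2)\ge N(I(U_1;U_2)-\varepsilon).
$$
Since $I(U_1;X_1)-I(U_1;U_2)=I(U_1;X_1|U_2)$, it follows that
$$
H(W_1|W_2)\le N\big(I(U_1;X_1|U_2)+3\varepsilon\big).
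$$
The same holds with the indices exchanged.

Fix $N$. The distribution $P_W$ is positive on the product of the two message ranges. Apply Proposition 1 to independent copies of $W$, with rates $NR_1,NR_2$ and
$$
\Delta=\min\{NR_1-H(W_1|W_2),\ NR_2-H(W_2|W_1)\}.
$$
Divide the resulting exponent by $N$ and let $\varepsilon\to0$. $\square$

*Remark 4.* The bound (22) can be tight outside the critical region. Let $X_2=(Y,Z)$ and $Q=P_{X_1Z}P_{Y|Z}$. Rahman and Wagner [21] showed that, when $X_2$ is not compressed, the optimal exponent is
$$
\max\{I(U_1;Y|Z):\ I(U_1;X_1|Z)\le R_1\}.
$$
Take an optimal $U_1$ and put $U_2=X_2$. If $R_2\ge H(X_2)-I(U_1;Z)$, all three terms in (22) are at least $I(U_1;Y|Z)$. The same exponent is therefore optimal at these rates for two helpers.

*Remark 5.* We do not determine $\mathcal R_{\rm crit}(P,Q)$ for every fixed pair on larger alphabets. For general positive separating pairs, (6) locates it to within $D(P\|Q^*)$ bits in each inequality. We also do not determine $e^*(R,Q)$ at arbitrary rates, nor treat a positive exponent for the error of the first kind.

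## References

1. M. V. Burnashev, New upper bounds in the hypothesis testing problem with information constraints, *Probl. Inf. Transm.*, 2020, vol. 56, no. 2.
2. M. V. Burnashev, S. Amari, T. S. Han, On some testing of hypotheses problems with information constraints, *Theory Probab. Appl.*, 2001, vol. 45, no. 4.
3. W. Hoeffding, Asymptotically optimal tests for multinomial distributions, *Ann. Math. Statist.*, 1965, vol. 36, no. 2.
4. R. Ahlswede, I. Csiszár, Hypothesis testing with communication constraints, *IEEE Trans. Inform. Theory*, 1986, vol. 32, no. 4.
5. T. S. Han, Hypothesis testing with multiterminal data compression, *IEEE Trans. Inform. Theory*, 1987, vol. 33, no. 6.
6. T. S. Han, S. Amari, Statistical inference under multiterminal data compression, *IEEE Trans. Inform. Theory*, 1998, vol. 44, no. 6.
7. H. Shimokawa, T. S. Han, S. Amari, Error bound of hypothesis testing with data compression, *Proc. IEEE ISIT*, 1994.
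8. S. Watanabe, On sub-optimality of random binning for distributed hypothesis testing, arXiv:2201.13005.
9. Y. Kochman, L. Wang, Improved random-binning exponent for distributed hypothesis testing, arXiv:2306.14499.
10. Z. Wen, A. Gohari, A new upper bound for distributed hypothesis testing using the auxiliary receiver approach, arXiv:2409.14148.
11. H. Wu, S. Watanabe, Distributed hypothesis testing against dependence, arXiv:2608.24403.
12. E. Haim, Y. Kochman, On binary distributed hypothesis testing, arXiv:1801.00310.
13. J. Körner, K. Marton, How to encode the modulo-two sum of binary sources, *IEEE Trans. Inform. Theory*, 1979, vol. 25, no. 2.
14. M. El Gamal, L. Lai, Are Slepian–Wolf rates necessary for distributed parameter estimation?, arXiv:1508.02765.
15. I. Csiszár, P. Narayan, Secrecy capacities for multiple terminals, *IEEE Trans. Inform. Theory*, 2004, vol. 50, no. 12.
16. I. Csiszár, I-divergence geometry of probability distributions and minimization problems, *Ann. Probab.*, 1975, vol. 3, no. 1.
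17. L. R. Varshney, V. K. Goyal, Toward a source coding theory for sets, *Proc. Data Compression Conf.*, 2006.
18. D. Cullina, P. Mittal, N. Kiyavash, Fundamental limits of database alignment, arXiv:1805.03829.
19. F. Shirani, S. Garg, E. Erkip, A concentration of measure approach to database de-anonymization, *Proc. IEEE ISIT*, 2019.
20. P. Vrana, M. Christandl, Distillation of Greenberger–Horne–Zeilinger states by combinatorial methods, *IEEE Trans. Inform. Theory*, 2019, vol. 65, no. 9.
21. M. S. Rahman, A. B. Wagner, On the optimality of binning for distributed hypothesis testing, *IEEE Trans. Inform. Theory*, 2012, vol. 58, no. 10.
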